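# BIT COMPLEXITY OF STEIN VARIATIONAL GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stein Variational Gradient Descent (SVGD) moves all of its particles by one common map, which is computed from the particles themselves. We ask how many bits this map has to carry. Let the potential be $\beta$-upper smooth on $\mathbb R^d$, let the kernel be translation invariant with the usual constants $K_0,K_1$, let $\Delta$ bound the initial KL divergence, and put $\sigma^2=dK_0^2\beta+K_1^2$. We show that a rounded random-feature variant of SVGD reaches kernelized Stein discrepancy (KSD) $\varepsilon$ with $\mathcal O(1+\sigma^2\Delta/\varepsilon^2)$ bits. For wide Gaussian kernels, we prove a matching lower bound for all methods built from common maps of bounded displacement, already on Gaussian mixtures. The bit count also controls the finite-particle error, because a map with a short description cannot overfit the particles. As a result, $N$ particles and $T$ iterations give squared KSD $\mathcal O((K_0^2\beta+K_1^2)\Delta/T+\sigma^2/N)$, the mean-field rate plus the error of exact independent sampling. This needs upper smoothness alone, and it reaches the $1/N$ rate with $\mathcal O(N^2)$ operations. The best available analysis of standard SVGD needs a two-sided Hessian bound and $\mathcal O(N^4)$ operations.

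## 1 INTRODUCTION

Many sampling algorithms transport a simple distribution toward the target. SVGD (Liu & Wang, 2016) does so without giving any particle its own noise. At each iteration it builds a vector field from the current particles and moves all of them along it. Everything the particles learn about the target therefore reaches them through a single common map.

Theory treats this map in two different ways. In the mean-field regime, the map does not depend on any individual particle, and a change of variables shows that the KL divergence decreases. Anonymous (2027) showed that this argument needs only an upper bound on the curvature of the potential $V$, which every finite Gaussian mixture satisfies. It yields a distribution with small KSD whose KL divergence has not increased. The map that achieves this is an infinite-dimensional object, and the analysis does not say how much of it matters.

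*Q1: How many bits must the common map carry to deliver the guarantee of SVGD?*

In the finite-particle regime, the map is fitted to the very particles that it moves. Banerjee et al. (2025) and Anonymous (2027) control this dependence by differentiating the update with respect to all particles. That step requires a two-sided bound on $\nabla^2V$, which Gaussian mixtures can violate, and their stepsizes shrink with $N$. Statistics has another way to control overfitting, namely to count the bits in the fitted object. This suggests a second question.

*Q2: If the common map carries few bits, does the mean-field guarantee pass to finitely many particles under the mean-field assumptions?*

### 1.1 Our Contributions

We study Rounded SVGD (Algorithm 1), which uses one random Fourier feature per iteration and rounds its coefficient to a grid.

1. For *Q1*, Theorem 1 shows that $2+1600\sigma^2\Delta/\varepsilon^2$ bits suffice in expectation. In particular, $N$ particles reach Monte Carlo accuracy after receiving at most $N\Delta+2$ bits in total, on average.
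2. Theorem 4 gives a lower bound $\Omega(dK_0^2\beta\Delta/\varepsilon^2)$, even when the sender knows the target and has unlimited computing power. For wide Gaussian kernels and $\Delta\le d$, the two bounds match in every parameter.
3. For *Q2*, Theorem 2 gives the rate $\mathcal O((K_0^2\beta+K_1^2)\Delta/T+\sigma^2/N)$ for all $N$ and $T$ under upper smoothness. An iteration has cost linear in $N$, and the algorithm needs neither $\Delta$ nor $T$ as input. Corollary 1 shows that the particles converge weakly to every upper smooth target.
4. As a byproduct, Theorem 3 gives the dimension-free inequality $\mathsf{KSD}^2\le56(K_0^2\beta+K_1^2)\mathsf{KL}$. It improves the constant-stepsize rate of unmodified Mean-Field SVGD.

Our finite-particle results concern the rounded algorithm. We make no claim about standard Finite-Particle SVGD under upper smoothness.

### 1.2 Related Work

**SVGD in discrete time.** Mean-field rates of order $1/T$ in squared KSD are due to Korba et al. (2020) and Salim et al. (2022), and under upper smoothness to Anonymous (2027). Finite-particle rates begin with Shi & Mackey (2023). Banerjee et al. (2025) obtained the order $1/N$ by tracking the KL divergence of the joint law. Anonymous (2027) removed their growth condition and reduced the iteration count to $N^2$. That result assumes a bounded Hessian and an almost sure bound on the initial mean potential.

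**Variants of SVGD.** Das & Nagaraj (2023) avoid overfitting by discarding each particle after it has been used to build the map. Their rates are slower than Monte Carlo and assume a Lipschitz gradient and a growth condition. He et al. (2026) treat Regularized SVGD, and Banerjee & Kim (2026) add Langevin noise to each particle. Random Fourier features (Rahimi & Recht, 2007) were used for Stein discrepancies by Huggins & Mackey (2018). Liu & Wang (2018) showed that fixed points of random-feature SVGD have KSD of Monte Carlo order under a rank condition, without bounding the time needed to reach one. Our small steps are planar flows in the sense of Rezende & Mohamed (2015).

**Quantization and description length.** Rounded gradients are standard in distributed optimization (Alistarh et al., 2017), and compressed particle updates have been used in federated learning (Gong et al., 2023). There, rounding is a source of error. Here it is what makes the finite-particle proof work. Our Lemma 4 applies the likelihood-ratio and Kraft-inequality argument of Barron & Cover (1991) to transport maps; Dwork et al. (2015) use the same principle in adaptive data analysis. Counting lower bounds for communication in optimization go back to Tsitsiklis & Luo (1987). We know of no earlier bounds on the bit complexity of particle transport in KSD.

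## 2 PRELIMINARIES

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathrm B(c,r)$ is the closed ball, and $\Phi_\#\mathsf P$ is the pushforward of $\mathsf P$ by $\Phi$. For a random probability measure $\mathsf P$, its mean measure is $\mathbb E\mathsf P$.

**Objective.** The target $\mathsf Q$ has density $q\propto e^{-V}$ on $\mathbb R^d$. The initial measure $\hat{\mathsf P}_1$ is the empirical measure of $N$ independent draws from a law $\mathsf P_1$. We include the mean-field regime as the case $N=\infty$, with $\hat{\mathsf P}_1=\mathsf P_1$ and $1/N=0$.

**Kernel.** We consider kernels
$$K(x,y)=\int\cos\langle w,x-y\rangle\,\Lambda(\mathrm dw),\tag{1}$$
where $\Lambda$ is a nonzero finite symmetric measure with finite second moment. By Bochner's theorem, these are the nonzero translation-invariant $C^2$ kernels. Let $\mathcal H$ be the associated reproducing kernel Hilbert space. The constants of Anonymous (2027) are
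$$K_0^2=\Lambda(\mathbb R^d),\qquad K_1^2=\int\|w\|^2\Lambda(\mathrm dw),\qquad L=K_0^2\beta+2K_1^2 .$$
We also use
$$\sigma^2\triangleq dK_0^2\beta+K_1^2,\qquad L_0\triangleq\min\{d,2\}K_0^2\beta+K_1^2\le\min\{2L,\sigma^2\}.$$

**Kernelized Stein discrepancy.** If $\mathbb E_{\mathsf P}\|\nabla V\|<\infty$, the SVGD direction and the KSD (Chwialkowski et al., 2016; Liu et al., 2016) are
$$g_{\mathsf Q}[\mathsf P]=\mathbb E_{x\sim\mathsf P}\left[K(\cdot,x)\nabla V(x)-\nabla_2K(\cdot,x)\right],\qquad\mathsf{KSD}(\mathsf P\|\mathsf Q)=\|g_{\mathsf Q}[\mathsf P]\|_{\mathcal H^d}.$$
For a frequency $w$ and a phase $b$, write $\theta(x)=\langle w,x\rangle+b$ and
$$a[\mathsf P](w,b)\triangleq\mathbb E_{x\sim\mathsf P}\left[\cos\theta(x)\,\nabla V(x)+\sin\theta(x)\,w\right]\in\mathbb R^d.$$

## 3 ROUNDED STEIN VARIATIONAL GRADIENT DESCENT

Subsection 3.1 gives the algorithm and its guarantees. Subsection 3.2 shows that its bit count cannot be improved.

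### 3.1 Upper Bounds

Each iteration moves the particles along a plane wave, either parallel or orthogonal to its frequency.

**Definition 1** (Random wave). For each $w$, fix measurably a line through the origin containing $w$. Also fix two matrices whose columns are orthonormal bases of this line and of its orthogonal complement. The second matrix is omitted if $d=1$. A random wave $(w,O,b)$ is drawn as follows. The pair $(w,O)$, where $O$ is one of these matrices, has law
$$\frac{\beta+\|O^\top w\|^2}{L_0}\,\Lambda(\mathrm dw),$$
and $b$ is independent and uniform on $[0,2\pi)$.

This law has total mass one. If $n$ is the number of columns of $O$, then $n\ge1$ and $\bar n\triangleq\mathbb En=\sigma^2/L_0$.

**Definition 2** (Wave map). Given $w,v\in\mathbb R^d$, a phase $b$ and $u\in[0,1)$, let $\rho=\langle w,v\rangle$. The wave map is $\Psi(x)=x-\psi(\theta(x))\,v$, where
$$\psi(\theta)=\begin{cases}\cos\theta,&|\rho|\le1/2,\\ p\left\lfloor p^{-1}\cos\theta+u\right\rfloor\ \text{ with }p=2\pi/|\rho|,&|\rho|>1/2.\end{cases}$$

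A long step along a cosine would fold space. In the second case, every point instead jumps by a whole number of wavelengths, so the map remains a bijection.

---
**Algorithm 1** Rounded SVGD

1. **Input:** initial measure $\hat{\mathsf P}_1$, kernel $K$, constant $\beta$, grid size $\gamma>0$
2. **for** $t=1,2,\dots$ **do**
3. $\quad$ draw a random wave $(w_t,O_t,b_t)$ and an independent uniform $u_t\in[0,1)$
4. $\quad z_t=O_t^\top a[\hat{\mathsf P}_t](w_t,b_t)/s_t$, where $s_t^2=\beta+\|O_t^\top w_t\|^2$
5. $\quad k_t=z_t/(14\gamma)$, with each coordinate rounded toward zero to an integer
6. $\quad\hat{\mathsf P}_{t+1}=(\Psi_t)_\#\hat{\mathsf P}_t$, where $\Psi_t$ is the wave map with parameters $w_t,b_t,u_t$ and $v_t=\gamma O_tk_t/s_t$
7. **end for**
---

Without the rounding in line 5, the expected displacement would be exactly $-g_{\mathsf Q}[\hat{\mathsf P}_t]/(28L_0)$, an SVGD step with constant stepsize. An iteration uses $N$ gradients and, if $O_t$ is applied by a Householder reflection, $\mathcal O(Nd)$ arithmetic operations.

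The draws in line 3 do not depend on the target or the particles, so we regard them as a shared seed. Given the seed, the integer vectors $k_t$ determine the transport map. We count the bits in these vectors. We do not count the work of forming the average in line 4.

**Assumption 1.**

1. *$V$ is differentiable and $\beta$-upper smooth: $V(y)\le V(x)+\langle\nabla V(x),y-x\rangle+\frac\beta2\|y-x\|^2$ for all $x,y$.*
2. *$\mathsf{KL}(\mathsf P_1\|\mathsf Q)\le\Delta<\infty$.*
3. *$K$ has the form (1).*

**Discussion of Assumption 1.** This is the mean-field assumption of Anonymous (2027), restricted to translation-invariant kernels. It covers Gaussian, inverse multiquadric and $C^2$ Matérn kernels. We add nothing for finite $N$.

**Convergence rates.** The first result bounds the number of bits.

**Theorem 1.** *Under Assumption 1, let $\varepsilon>0$, $\gamma=\varepsilon/(40\sigma)$ and $1600\sigma^2/\varepsilon^2\le N\le\infty$. Run Algorithm 1 until the KSD is at most $\varepsilon$. Let $\tau$ be the number of updates and $\mathsf P_{\rm out}=\hat{\mathsf P}_{\tau+1}$. Then*
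$$\mathbb E\tau\le\frac{400L_0(\Delta+1/N)}{\varepsilon^2},\qquad\mathsf{KL}(\mathbb E\mathsf P_{\rm out}\|\mathsf Q)\le\Delta+\frac1N .$$
*Given the seed, the map $\Psi_\tau\circ\dots\circ\Psi_1$ is described by a binary string of expected length at most*
$$2+\frac{1600\sigma^2\Delta}{\varepsilon^2}.$$

With $\gamma=N^{-1/2}$, the output is a single set of $N$ particles whose KSD is almost surely at most $40\sigma/\sqrt N$. The expected description length is at most $N\Delta+2$. Checking the stopping rule costs $\mathcal O(N^2d)$ operations each time. The next result needs no such checks.

**Theorem 2.** *Under Assumption 1, for all $N\le\infty$, $T\in\mathbb N$ and $\gamma^2\ge1/N$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathsf{KSD}^2(\hat{\mathsf P}_t\|\mathsf Q)\le\frac{160L_0\Delta}T+1100\,\sigma^2\gamma^2 .$$
*For finite $N$ and $\gamma=N^{-1/2}$, the right side is $\mathcal O(L\Delta/T+\sigma^2/N)$.*

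By convexity, the same bound holds for the time-averaged measure. The first term is the leading term of the mean-field rate in Anonymous (2027, Theorem 2). The second is the Monte Carlo error: $N$ exact samples from $\mathcal N(0,I/\beta)$ have $\mathbb E\,\mathsf{KSD}^2=\sigma^2/N$.

The two terms balance at $T\asymp NL_0\Delta/\sigma^2\le N\Delta$. The table compares the dependence on $N$ of the cost of reaching squared KSD $\mathcal O(1/N)$.

| | Curvature of $V$ | Iterations | Gradients | Arithmetic |
|---|---|---|---|---|
| SVGD (Anonymous, 2027, Theorem 3) | two-sided bound | $N^2$ | $N^3$ | $N^4$ |
| Rounded SVGD (Theorem 2) | upper bound | $N$ | $N^2$ | $N^2$ |

For Gaussian kernels, small KSD alone does not imply weak convergence (Gorham & Mackey, 2017). The KL bound in Theorem 1 supplies the missing tightness.

**Corollary 1.** *Under Assumption 1, suppose $\Lambda$ has full support. The output of Theorem 1 with $\gamma=N^{-1/2}$ converges weakly to $\mathsf Q$, in probability, as $N\to\infty$.*

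Wave maps also give a reverse Stein-log-Sobolev inequality.

**Theorem 3.** *Under Assumptions 1.1 and 1.3, every $\mathsf P$ with $\mathsf{KL}(\mathsf P\|\mathsf Q)<\infty$ satisfies*
$$\mathsf{KSD}^2(\mathsf P\|\mathsf Q)\le56(K_0^2\beta+K_1^2)\,\mathsf{KL}(\mathsf P\|\mathsf Q).$$
*Consequently, under Assumption 1, unmodified Mean-Field SVGD with constant stepsize $\eta=\min\{1/L,\,1/(15K_1\sqrt{L\Delta})\}$ satisfies*
$$\frac1T\sum_{t=1}^T\mathsf{KSD}^2(\mathsf P_t\|\mathsf Q)\le\frac{2L\Delta+30K_1\sqrt L\,\Delta^{3/2}}T.$$

For these kernels, this removes the term linear in $\mathsf{KL}$ from Lemma 15 of Anonymous (2027). It lowers the power of $\Delta$ in their Theorem 1 from $2$ to $3/2$.

**Proofs.** The proofs are in Appendix B, and Subsection B.5 contains their two main ingredients.

### 3.2 Lower Bound

We first specify the methods against which Theorem 1 is compared.

**Definition 3** (Transport protocol). Fix $d,\beta,K$ and $N\le\infty$. A protocol has three parts:

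- a random seed $\omega$, independent of the initial particles;
- a measurable map $\Phi_{\omega,m}:\mathbb R^d\to\mathbb R^d$ for each $\omega$ and each finite binary string $m$;
- an encoder, which chooses $m$ from $V$, $\mathsf P_1$, $\omega$ and the initial particles.

The law of the seed and the maps do not depend on $V$ or $\mathsf P_1$. The output is $\mathsf P_{\rm out}=(\Phi_{\omega,m})_\#\hat{\mathsf P}_1$. The protocol is *local* if $\sup_x\|\Phi_{\omega,m}(x)-x\|<\infty$ for each $\omega$ and $m$. It is *$(\Delta,\varepsilon)$-accurate* if
$$\mathsf{KL}(\mathbb E\mathsf P_{\rm out}\|\mathsf Q)\le\Delta+\frac1N\qquad\text{and}\qquad\Pr\left[\mathsf{KSD}(\mathsf P_{\rm out}\|\mathsf Q)\le\varepsilon\right]\ge\frac34$$
whenever Assumptions 1.1 and 1.2 hold. Its *cost* is the supremum, over these instances, of the expected length of $m$.

**Assumption 2.** *$K$ has the form (1) and is nonnegative, $K(x,0)\to0$ as $\|x\|\to\infty$, and $K(x,0)\ge K_0^2/2$ for $\|x\|\le r\triangleq40\sqrt{d/\beta}$.*

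**Discussion of Assumption 2 and locality.** The last condition asks that the bandwidth be at least a constant multiple of the radius of $\mathcal N(0,I/\beta)$. The Gaussian kernel $e^{-\|x-y\|^2/(2h^2)}$ satisfies Assumption 2 when $h\ge34\sqrt{d/\beta}$, and then $\sigma^2\le2dK_0^2\beta$.

Locality requires no uniform bound on the displacement. Every finite composition of wave maps, or of maps $I-f$ with $f\in\mathcal H^d$, is local. Its role is to prevent a protocol from sending all mass to one mixture component, which KSD barely penalizes (Wenliang & Kanagawa, 2020).

**Theorem 4.** *Under Assumption 2, let $0<\Delta\le d$, $0<\varepsilon^2\le K_0^2\beta\Delta/144$ and $1600\sigma^2/\varepsilon^2\le N\le\infty$. Every local $(\Delta,\varepsilon)$-accurate protocol has cost at least*
$$\frac{dK_0^2\beta\Delta}{26000\,\varepsilon^2}-1.$$
*The proof uses only targets that are equal-weight mixtures of Gaussians with covariance $I/\beta$.*

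Theorem 1 provides a local $(\Delta,\varepsilon)$-accurate protocol. For the Gaussian kernels above, $\Delta\le d$ and small $\varepsilon$, the answer to *Q1* is therefore
$$\Theta\!\left(dK_0^2\beta\Delta/\varepsilon^2\right)\ \text{bits},$$
with universal constants, in both the mean-field and finite-particle regimes.

**Proofs.** See Appendix C.

## 4 CONCLUSION

The guarantee of SVGD can be delivered by a map of $\mathcal O(1+\sigma^2\Delta/\varepsilon^2)$ bits, and for wide Gaussian kernels no local method can use fewer, up to a constant. In Rounded SVGD, the progress made by an update pays for its description. This gives a finite-particle theory under the mean-field assumptions.

Several questions remain. We do not know the bit complexity for narrow kernels or for $\Delta\gg d$. Our construction uses translation invariance, and it would be useful to remove it. Finally, Lemma 4 applies to any countable family of invertible maps, so it may help with particle methods whose vector fields are neural networks.

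## A GENERAL TECHNICAL LEMMAS

### A.1 Known Facts

**Lemma 1** (Anonymous, 2027). *Under Assumptions 1.1 and 1.3:*

1. *$\mathbb E_{\mathsf Q}e^{\lambda\|\nabla V\|}\le\exp(\lambda\sqrt{d\beta}+\lambda^2\beta/2)$ for $\lambda\ge0$ (a simplified form of their Lemma 9). In particular, $\mathbb E_{\mathsf Q}e^{\|\nabla V\|^2/(4\beta)}<\infty$.*
2. *$\|\nabla V\|^2\le2\beta(V-\inf V)$ (their Lemmas 11 and 12).*
3. *If $\mathsf{KL}(\mathsf P\|\mathsf Q)<\infty$, $g=g_{\mathsf Q}[\mathsf P]$, $0<\eta\le1/L$ and $2\eta K_1\|g\|_{\mathcal H^d}\le1$, then $\mathsf{KL}((I-\eta g)_\#\mathsf P\|\mathsf Q)\le\mathsf{KL}(\mathsf P\|\mathsf Q)-\frac\eta2\|g\|_{\mathcal H^d}^2$ (their Lemma 14).*

*Moreover, a finite mixture of Gaussians with covariance $I/\beta$ has a $\beta$-upper smooth potential (their Example 1).*

We also use the Donsker–Varadhan formula: $\mathsf{KL}(\mathsf P\|\mathsf Q)$ is the supremum of $\mathbb E_{\mathsf P}h$ over bounded measurable $h$ with $\mathbb E_{\mathsf Q}e^h=1$. For $h\ge0$ it gives
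$$\mathbb E_{\mathsf P}h\le\mathsf{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^h.\tag{2}$$
By Lemma 1.1, finite KL divergence thus implies $\mathbb E_{\mathsf P}\|\nabla V\|^2<\infty$.

### A.2 One Lemma for KSD

**Lemma 2.** *If $\mathbb E_{\mathsf P}\|\nabla V\|<\infty$ and $b$ is uniform on $[0,2\pi)$, then*
$$\mathsf{KSD}^2(\mathsf P\|\mathsf Q)=2\int\mathbb E_b\|a[\mathsf P](w,b)\|^2\,\Lambda(\mathrm dw).$$

*Proof.* The squared KSD is the $\mathsf P\otimes\mathsf P$ integral of
$$K(x,y)\langle\nabla V(x),\nabla V(y)\rangle-\langle\nabla V(x),\nabla_2K(x,y)\rangle-\langle\nabla V(y),\nabla_1K(x,y)\rangle+\operatorname{Tr}\nabla_1\nabla_2K(x,y).$$
With $\phi=\cos\theta$, we have $K(x,y)=2\int\mathbb E_b[\phi(x)\phi(y)]\,\mathrm d\Lambda$. The second moment of $\Lambda$ permits differentiation under the integral, so the display equals
$$2\int\mathbb E_b\big\langle(\phi\nabla V-\nabla\phi)(x),(\phi\nabla V-\nabla\phi)(y)\big\rangle\,\mathrm d\Lambda .$$
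Now use $\nabla\phi=-w\sin\theta$ and Fubini's theorem. □

### A.3 One Lemma for Wave Maps

Call a Borel bijection $\Phi$ of $\mathbb R^d$ *admissible* if it is equipped with a measurable $J>0$ such that $\int h(\Phi(x))J(x)\,\mathrm dx=\int h(x)\,\mathrm dx$ for all measurable $h\ge0$. Define
$$\ell_\Phi(x)\triangleq V(\Phi(x))-V(x)-\log J(x),\qquad\text{so that}\qquad q(x)e^{-\ell_\Phi(x)}=q(\Phi(x))J(x).\tag{3}$$
Compositions of admissible maps are admissible, and $\ell_{\Psi\circ\Phi}=\ell_\Phi+\ell_\Psi\circ\Phi$.

The following descent inequality has no restriction on the length of the step.

**Lemma 3.** *Every wave map is admissible and moves each point by at most $14\|v\|$. Under Assumption 1.1, if $u$ is uniform on $[0,1)$, then for every $x$,*
$$\mathbb E_u\,\ell_\Psi(x)\le-\langle v,\cos\theta(x)\nabla V(x)+\sin\theta(x)\,w\rangle+7\left(\beta\|v\|^2+\rho^2\right).\tag{4}$$
*If also $\mathsf{KL}(\mathsf P\|\mathsf Q)<\infty$, then*
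$$\mathbb E_u\,\mathsf{KL}(\Psi_\#\mathsf P\|\mathsf Q)\le\mathsf{KL}(\mathsf P\|\mathsf Q)-\langle v,a[\mathsf P](w,b)\rangle+7\left(\beta\|v\|^2+\rho^2\right).\tag{5}$$

*Proof.* Write $\theta=\theta(x)$. We have $\theta(\Psi(x))=\theta-\rho\psi(\theta)$, and upper smoothness gives
$$V(\Psi(x))-V(x)\le-\psi(\theta)\langle v,\nabla V(x)\rangle+\tfrac\beta2\psi(\theta)^2\|v\|^2.\tag{6}$$

*Case $|\rho|\le1/2$.* The map $\theta\mapsto\theta-\rho\cos\theta$ is an increasing diffeomorphism of $\mathbb R$. The equation $\Psi(x)=y$ therefore determines $\theta$, and has the unique solution $x=y+v\cos\theta$. So $\Psi$ is a diffeomorphism, with
$$J=\det(I+\sin\theta\,vw^\top)=1+\rho\sin\theta.$$
Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we get $-\log J\le-\rho\sin\theta+\rho^2$. Together with (6), this gives (4).

*Case $|\rho|>1/2$.* Now $\rho\psi(\theta)\in2\pi\mathbb Z$ and $\psi$ is $2\pi$-periodic, so $y\mapsto y+\psi(\theta(y))v$ inverts $\Psi$. The bijection $\Psi$ is a translation on each of finitely many Borel pieces. It therefore preserves Lebesgue measure, and $J=1$. Also $p<4\pi$, so $|\psi|\le1+p<14$.

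For real $y$, the variable $\lfloor y+u\rfloor$ has mean $y$ and variance at most $\operatorname{dist}(y,\mathbb Z)\le|y|$. Hence $\mathbb E_u\psi=\cos\theta$ and $\mathbb E_u\psi^2\le1+p<14$. By (6),
$$\mathbb E_u\,\ell_\Psi(x)\le-\cos\theta\,\langle v,\nabla V(x)\rangle+7\beta\|v\|^2.$$
Adding $-\rho\sin\theta+2\rho^2\ge0$ gives (4).

Finally, if $\mathsf P$ has density $f$, then $\Psi_\#\mathsf P$ has density $f(x)/J(x)$ at $\Psi(x)$. By (3),
$$\mathsf{KL}(\Psi_\#\mathsf P\|\mathsf Q)=\mathsf{KL}(\mathsf P\|\mathsf Q)+\mathbb E_{\mathsf P}\ell_\Psi.$$
By (6), $\ell_\Psi\le C(1+\|\nabla V\|)$ uniformly in $u$, and this bound is $\mathsf P$-integrable. Fubini's theorem and (4) give (5). □

### A.4 One Lemma for Description Length

The next lemma replaces the inequality $\mathsf{KL}\ge0$ when the map is fitted to the particles. It requires only measurability of the rule that selects the map.

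**Lemma 4.** *Let $\{\Phi_m\}$ be a countable family of admissible maps, with costs $c(m)$ satisfying $\sum_me^{-c(m)}\le2$. Let $x_1,\dots,x_N$ be independent with density $p_1$, and let $\hat m$ be any measurable function of them. For bounded measurable $h$ with $\mathbb E_{\mathsf Q}e^h=1$, define*
$$Y_m\triangleq\sum_{i=1}^N\left[h(\Phi_m(x_i))-\ell_{\Phi_m}(x_i)-\log\frac{p_1(x_i)}{q(x_i)}\right]-c(m).$$
*Then $\mathbb Ee^{Y_{\hat m}}\le2$.*

*Proof.* For fixed $m$, independence, (3) and admissibility give
$$\mathbb Ee^{Y_m}\le e^{-c(m)}\left(\int e^{h(\Phi_m(x))}q(\Phi_m(x))J_m(x)\,\mathrm dx\right)^N=e^{-c(m)}.$$
Now use $e^{Y_{\hat m}}\le\sum_me^{Y_m}$. □

## B MISSING PROOFS FOR THE UPPER BOUNDS

Let $\mathcal F_t$ be generated by the initial particles and the draws of iterations $1,\dots,t-1$. Let $n_t$ be the number of columns of $O_t$. Theorems 1 and 2 rest on Lemmas 5 and 6, which are proved in Subsection B.5.

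### B.1 Proof of Theorem 1

The assumption on $N$ means that $\gamma^2\ge1/N$. The event $\{\tau\ge t\}$ belongs to $\mathcal F_t$. On it, Lemma 5 gives
$$1600\sigma^2\gamma^2=\varepsilon^2<784\gamma^2\left(L_0\,\mathbb E[\|k_t\|^2\mid\mathcal F_t]+\sigma^2\right),$$
so $\mathbb E[\|k_t\|^2\mid\mathcal F_t]\ge\bar n$. With $S_T\triangleq\mathbb E\sum_{t\le\tau\wedge T}\|k_t\|^2$, it follows that $\bar n\,\mathbb E[\tau\wedge T]\le S_T$.

Apply Lemma 6 to $\tau\wedge T$. It shows that $S_T<\infty$. Since $\bar n\,\mathbb E[\tau\wedge T]/N\le\gamma^2S_T$, it also gives
$$\mathsf{KL}(\mathbb E\hat{\mathsf P}_{(\tau\wedge T)+1}\|\mathsf Q)+4\gamma^2S_T\le\Delta+\frac1N.$$
Letting $T\to\infty$, we obtain
$$\bar n\,\mathbb E\tau\le S_\infty\le\frac{\Delta+1/N}{4\gamma^2},$$
which is the bound on $\mathbb E\tau$. In particular $\tau<\infty$ almost surely, so $\mathbb E\hat{\mathsf P}_{(\tau\wedge T)+1}\to\mathbb E\mathsf P_{\rm out}$ in total variation. The KL bound follows by lower semicontinuity.

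To describe the map, send one flag bit before each update and one at the end. Encode each coordinate $j$ of $k_t$ by $|j|$ ones and a zero, followed by a sign bit if $j\ne0$. This takes at most $1+2j^2$ bits. Update $t$ therefore takes at most $2n_t+2\|k_t\|^2$ bits. The expected total is at most
$$1+2\bar n\,\mathbb E\tau+2S_\infty\le1+\frac{\Delta+1/N}{\gamma^2}\le2+\frac{1600\sigma^2\Delta}{\varepsilon^2}.\qquad\square$$

### B.2 Proof of Theorem 2

Lemma 6 with $\tau=T$ gives $5\gamma^2\,\mathbb E\sum_{t\le T}\|k_t\|^2\le\Delta+2\bar nT\gamma^2$, because $1\le\bar nT$ and $1/N\le\gamma^2$. By Lemma 5 and $L_0\bar n=\sigma^2$,
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathsf{KSD}^2(\hat{\mathsf P}_t\|\mathsf Q)\le784\left(\frac{L_0\Delta}{5T}+\frac75\sigma^2\gamma^2\right)\le\frac{160L_0\Delta}T+1100\sigma^2\gamma^2.\qquad\square$$

### B.3 Proof of Corollary 1

We follow the tightness argument of Gorham & Mackey (2017). The function $\frac\beta2\|x\|^2-V(x)$ is convex and differentiable, so $\nabla V$ is continuous. Choose a continuous $W\ge0$ that tends to infinity at infinity and has $\mathbb E_{\mathsf Q}e^W<\infty$. The set
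$$\mathcal M_R\triangleq\left\{\mathsf P:\mathbb E_{\mathsf P}\left[W+\|\nabla V\|^2\right]\le R\right\}$$
is weakly compact. By Theorem 1, (2), Lemma 1.1 and Markov's inequality, $\Pr[\mathsf P_{\rm out}\notin\mathcal M_R]\le C/R$ with $C$ independent of $N$.

On $\mathcal M_R$, each map $\mathsf P\mapsto a[\mathsf P](w,b)$ is weakly continuous by uniform integrability. By Lemma 2 and Fatou's lemma, the KSD is lower semicontinuous there.

Suppose $\mathsf P\in\mathcal M_R$ has zero KSD. Since $a[\mathsf P]$ is continuous in $(w,b)$ and $\Lambda$ has full support, $a[\mathsf P]\equiv0$. Thus $\mathbb E_{\mathsf P}[\phi\nabla V-\nabla\phi]=0$ for all plane waves $\phi$. Fourier inversion extends this to $\phi\in C_c^\infty$, and approximation extends it to $\phi\in C_c^1$. Taking $\phi=e^V\chi$ gives $\int\nabla\chi\,e^V\mathrm d\mathsf P=0$ for all $\chi\in C_c^\infty$. So $e^V\mathsf P$ is a multiple of Lebesgue measure, and $\mathsf P=\mathsf Q$.

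For every open neighborhood $\mathcal U$ of $\mathsf Q$, the KSD is therefore bounded away from zero on $\mathcal M_R\setminus\mathcal U$. The output has KSD at most $40\sigma/\sqrt N$, so $\limsup_N\Pr[\mathsf P_{\rm out}\notin\mathcal U]\le C/R$. Let $R\to\infty$. □

### B.4 Proof of Theorem 3

Fix $(w,b)$ and write $a=a[\mathsf P](w,b)$. Apply (5) with $v=a/(14(\beta+\|w\|^2))$. Since $\rho^2\le\|w\|^2\|v\|^2$,
$$0\le\mathsf{KL}(\mathsf P\|\mathsf Q)-\frac{\|a\|^2}{28(\beta+\|w\|^2)}.$$
Lemma 2 now gives the first claim.

If $\mathsf{KL}(\mathsf P_t\|\mathsf Q)\le\Delta$, then $2\|g_{\mathsf Q}[\mathsf P_t]\|_{\mathcal H^d}\le15\sqrt{L\Delta}$, so Lemma 1.3 applies. By induction it applies at every step. Summing gives $\sum_{t\le T}\mathsf{KSD}^2(\mathsf P_t\|\mathsf Q)\le2\Delta/\eta$, which implies the second claim. □

### B.5 Theoretical Analysis of Rounded SVGD

**First ingredient.** A large KSD produces large integers $k_t$, and large integers produce descent.

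**Lemma 5.** *At each iteration with $\mathbb E_{\hat{\mathsf P}_t}\|\nabla V\|<\infty$,*
$$\mathsf{KSD}^2(\hat{\mathsf P}_t\|\mathsf Q)\le784\gamma^2\left(L_0\,\mathbb E[\|k_t\|^2\mid\mathcal F_t]+\sigma^2\right)$$
*and*
$$-\langle v_t,a[\hat{\mathsf P}_t](w_t,b_t)\rangle+7\left(\beta\|v_t\|^2+\langle w_t,v_t\rangle^2\right)\le-7\gamma^2\|k_t\|^2.\tag{7}$$

*Proof.* The factor $s_t^{-2}$ in $\|z_t\|^2$ cancels the weight in Definition 1, and the squared norms of the orthogonal components of $a$ add up to $\|a\|^2$. By Lemma 2,
$$\mathbb E[\|z_t\|^2\mid\mathcal F_t]=\frac{\mathsf{KSD}^2(\hat{\mathsf P}_t\|\mathsf Q)}{2L_0}.$$
Rounding changes each coordinate by less than one, so $\|z_t\|^2\le392\gamma^2(\|k_t\|^2+n_t)$. This proves the first claim.

Rounding toward zero gives $\langle v_t,a\rangle=\gamma\langle k_t,z_t\rangle\ge14\gamma^2\|k_t\|^2$. Since $v_t$ lies in the range of $O_t$,
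$$\beta\|v_t\|^2+\langle w_t,v_t\rangle^2\le s_t^2\|v_t\|^2=\gamma^2\|k_t\|^2.$$
This proves (7). □

**Second ingredient.** Summed over the particles, the descent in (7) is $7N\gamma^2\|k_t\|^2$. We charge $2\|k_t\|^2+n_t$ for describing the update. When $\gamma^2\ge1/N$, the descent pays for everything except $n_t$.

**Lemma 6.** *Under Assumption 1, let $\gamma^2\ge1/N$. Let $\tau$ be a bounded nonnegative random integer with $\{\tau\ge t\}\in\mathcal F_t$ for all $t$. Then $\mathbb E_{\hat{\mathsf P}_t}\|\nabla V\|<\infty$ almost surely for all $t$, and*
$$\mathsf{KL}(\mathbb E\hat{\mathsf P}_{\tau+1}\|\mathsf Q)+5\gamma^2\,\mathbb E\sum_{t=1}^\tau\|k_t\|^2\le\Delta+\frac{1+\bar n\,\mathbb E\tau}N.$$

*Proof.* Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $(w_t,O_t,b_t)$. Then $k_t$ is $\mathcal G_t$-measurable and $u_t$ is independent of $\mathcal G_t$.

*Case $N=\infty$.* By (5), (7) and induction, all KL divergences are almost surely finite, and
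$$\mathbb E\left[\mathsf{KL}(\hat{\mathsf P}_{t+1}\|\mathsf Q)\mid\mathcal G_t\right]\le\mathsf{KL}(\hat{\mathsf P}_t\|\mathsf Q)-7\gamma^2\|k_t\|^2.$$
Multiply by $\mathbb 1\{\tau\ge t\}$, take expectations and sum over $t$. Convexity of KL completes this case.

*Case $N<\infty$.* The integrability claim is immediate. Let $x_i(t)$ be the particles, and put
$$D_t\triangleq-\frac1N\sum_{i=1}^N\ell_{\Psi_t}(x_i(t)).$$
By (4) and (7), the average of $D_t$ over $u_t$ is at least $7\gamma^2\|k_t\|^2$.

We truncate to ensure integrability. Let $\tau_R$ be the largest $j\le\tau$ such that $\|k_t\|\le R$ and $\max_i\|x_i(t)\|\le R$ for all $t\le j$. Then $\{\tau_R\ge t\}\in\mathcal G_t$. On this event $\|v_t\|\le\gamma R/\sqrt\beta$, so $|D_t|$ is bounded by a constant. Therefore
$$\mathbb E\sum_{t\le\tau_R}D_t\ge7\gamma^2\,\mathbb E\sum_{t\le\tau_R}\|k_t\|^2.\tag{8}$$

Now condition on the entire seed, which is independent of the initial particles. Every finite sequence $m=(k_1,\dots,k_j)$ with $j\ge0$ and $k_t\in\mathbb Z^{n_t}$ determines an admissible map $\Phi_m=\Psi_j\circ\dots\circ\Psi_1$. Give it the cost
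$$c(m)=\sum_{t\le j}\left(2\|k_t\|^2+n_t\right).$$
Since $\sum_{l\in\mathbb Z}e^{-2l^2-1}<1/2$ and $n_t\ge1$, the sequences of length $j$ contribute at most $2^{-j}$ to $\sum_me^{-c(m)}$. So this sum is at most $2$.

Apply Lemma 4 with $\hat m$ equal to the realized sequence $(k_1,\dots,k_{\tau_R})$. By additivity of $\ell$ under composition,
$$\frac{Y_{\hat m}}N=\int h\,\mathrm d\hat{\mathsf P}_{\tau_R+1}+\sum_{t\le\tau_R}D_t-\frac1N\sum_{i=1}^N\log\frac{p_1}{q}(x_i(1))-\frac1N\sum_{t\le\tau_R}\left(2\|k_t\|^2+n_t\right).$$
Averaging over the seed and using Jensen's inequality gives $\mathbb EY_{\hat m}\le\log2\le1$. Moreover, $\mathbb E\sum_{t\le\tau_R}n_t\le\mathbb E\sum_{t\le\tau}n_t=\bar n\,\mathbb E\tau$. With (8) and $2/N\le2\gamma^2$, we obtain
$$\mathbb E\int h\,\mathrm d\hat{\mathsf P}_{\tau_R+1}+5\gamma^2\,\mathbb E\sum_{t\le\tau_R}\|k_t\|^2\le\Delta+\frac{1+\bar n\,\mathbb E\tau}N.$$
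As $R\to\infty$, $\tau_R$ increases and eventually equals $\tau$. Dominated and monotone convergence let us replace $\tau_R$ by $\tau$. Taking the supremum over $h$ finishes the proof. □

## C MISSING PROOFS FOR THE LOWER BOUND

**Hard instances.** Set
$$M\triangleq\left\lfloor\frac{K_0^2\beta\Delta}{144\varepsilon^2}\right\rfloor\ge1,\qquad\delta\triangleq\sqrt{\frac{2\Delta}{\beta d}},\qquad c_j\triangleq jDe_1\quad(1\le j\le M),$$
where $e_1$ is a unit vector and the separation $D$ will be large. For $\xi=(\xi_1,\dots,\xi_M)\in(\{\pm1\}^d)^M$, let
$$\mathsf Q_\xi=\frac1M\sum_{j=1}^M\mathcal N(c_j+\delta\xi_j,I/\beta),\qquad\mathsf P_1=\frac1M\sum_{j=1}^M\mathcal N(c_j,I/\beta).$$
The potential $V_\xi$ of $\mathsf Q_\xi$ is $\beta$-upper smooth. By joint convexity, $\mathsf{KL}(\mathsf P_1\|\mathsf Q_\xi)\le\beta\delta^2d/2=\Delta$. Write $\operatorname{dist}(x)=\min_j\|x-c_j\|$.

Call a probability measure $\mathsf P$ *good for $\xi$* if:

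1. $\mathbb E_{\mathsf P}\operatorname{dist}^2\le r^2/8$;
2. $\mathsf{KSD}(\mathsf P\|\mathsf Q_\xi)\le\varepsilon$;
3. the set $S(\mathsf P)\triangleq\{j:\mathsf P(\mathrm B(c_j,r))\ge1/(2M)\}$ has at least $M/2$ elements.

**Lemma 7.** *For all sufficiently large $D$, every $\mathsf P$ is good for at most a fraction $e^{-Md/16}$ of the sign patterns $\xi$.*

### C.1 Proof of Theorem 4

Consider a local $(\Delta,\varepsilon)$-accurate protocol with finite cost $B$. We claim that for large $D$ and every $\xi$, its output on $(\mathsf Q_\xi,\mathsf P_1)$ is good for $\xi$ with probability at least $1/4$.

The KSD condition fails with probability at most $1/4$. Each of the following four events fails with probability at most $1/8$.

*(a) The message has length at most $8B$.* This is Markov's inequality.

*(b) Every map $\Phi_{\omega,m}$ with $m$ of length at most $8B$ moves points by at most $D/6$.* There are finitely many such strings, and the maps do not depend on $D$. By locality, the probability of this event tends to one as $D\to\infty$.

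*(c) $\mathbb E_{\mathsf P_{\rm out}}\operatorname{dist}^2\le r^2/8$.* A sample from $\mathsf Q_\xi$ has the form $c_j+\delta\xi_j+Z/\sqrt\beta$ with $Z$ standard normal. It satisfies $\beta\operatorname{dist}^2/8\le\Delta/2+\|Z\|^2/4$. Hence
$$\mathbb E_{\mathsf Q_\xi}e^{\beta\operatorname{dist}^2/8}\le e^{\Delta/2}2^{d/2}\le e^d.$$
By (2) and accuracy, the mean of $\operatorname{dist}^2$ under $\mathbb E\mathsf P_{\rm out}$ is at most $8(\Delta+1/N+d)/\beta\le24d/\beta$. Since $r^2/8=200d/\beta$, Markov's inequality applies.

*(d) The masses $\pi_j=\hat{\mathsf P}_1(\mathrm B(c_j,D/6))$ satisfy $\sum_j|\pi_j-1/M|\le1/8$.* We have $\operatorname{Var}\pi_j\le\mathbb E\pi_j/N$, and $\mathbb E\pi_j\to1/M$ as $D\to\infty$. Using $\Delta\le d$ and the assumption on $N$,
$$\limsup_{D\to\infty}\mathbb E\sum_j|\pi_j-1/M|\le\sqrt{M/N}\le\frac1{480}.$$
Markov's inequality applies again.

Suppose (a)–(d) all hold. The balls $\mathrm B(c_j,D/3)$ are disjoint, and $\operatorname{dist}(x)=\|x-c_j\|$ on the $j$th ball. By (a) and (b), $\mathsf P_{\rm out}(\mathrm B(c_j,D/3))\ge\pi_j$. By (c) and (d),
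$$\sum_j\left(\frac1M-\mathsf P_{\rm out}(\mathrm B(c_j,r))\right)_+\le\sum_j\left|\pi_j-\frac1M\right|+\mathsf P_{\rm out}(\operatorname{dist}>r)\le\frac14.$$
So at most $M/2$ indices lie outside $S(\mathsf P_{\rm out})$. This proves the claim, and shows that with probability at least $1/4$ the output is good and (a) holds.

Now draw $\xi$ uniformly. The seed and the initial particles are independent of $\xi$, because $\mathsf P_1$ does not depend on it. Given them, messages of length at most $8B$ yield fewer than $2^{8B+1}$ possible outputs. By Lemma 7,
$$\frac14\le2^{8B+1}e^{-Md/16}.$$
Thus $B\ge Md/89-1$. Finally, $M\ge K_0^2\beta\Delta/(288\varepsilon^2)$ and $89\cdot288<26000$. □

### C.2 Proof of Lemma 7

Suppose $\mathsf P$ is good for both $\xi$ and $\xi'$. Put $G=\nabla V_{\xi'}-\nabla V_\xi$ and
$$f\triangleq g_{\mathsf Q_{\xi'}}[\mathsf P]-g_{\mathsf Q_\xi}[\mathsf P]=\mathbb E_{x\sim\mathsf P}[K(\cdot,x)G(x)].$$
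Then $\|f\|_{\mathcal H^d}\le2\varepsilon$. For large $D$, the matrix $(K(c_i,c_j))_{i,j}$ has operator norm at most $2K_0^2$. By the reproducing property,
$$\sum_j\|f(c_j)\|^2\le2K_0^2\|f\|_{\mathcal H^d}^2\le8K_0^2\varepsilon^2.\tag{9}$$

We next show that $f(c_j)$ is close to a multiple of $\xi_j-\xi_j'$. Define
$$E_j(x)\triangleq K(c_j,x)\left(G(x)-\beta\delta(\xi_j-\xi'_j)\right).$$
Fix $R\ge1$. As $D\to\infty$, $\nabla V_\xi(x)-\beta(x-c_i-\delta\xi_i)\to0$ uniformly on $\mathrm B(c_i,R)$. So the second factor of $E_j$ tends to zero on $\mathrm B(c_j,R)$. On the other balls it stays bounded, while the first factor tends to zero. Hence $E_j\to0$ uniformly on $\{\operatorname{dist}\le R\}$.

The density of $\mathsf Q_\xi$ is at most $(\beta/2\pi)^{d/2}$, and it is at least the term belonging to the nearest center. Lemma 1.2 therefore gives
$$\|\nabla V_\xi(x)\|^2\le2\beta\log M+\beta^2\left(\operatorname{dist}(x)+\delta\sqrt d\right)^2.$$
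So $\|E_j\|\le C(1+\operatorname{dist})$, with $C$ independent of $D$, $\xi$ and $\xi'$. By the moment condition, the region $\{\operatorname{dist}>R\}$ contributes at most $Cr^2/R$ to $\mathbb E_{\mathsf P}\|E_j\|$. Taking first $R$ and then $D$ large, we conclude that
$$f(c_j)=\beta\delta(\xi_j-\xi_j')\,\mathbb E_{x\sim\mathsf P}K(c_j,x)+o(1)\qquad(D\to\infty),$$
uniformly in $\mathsf P$, $\xi$ and $\xi'$. For large $D$, (9) now implies
$$\beta^2\delta^2\sum_j\|\xi_j-\xi_j'\|^2\left(\mathbb E_{x\sim\mathsf P}K(c_j,x)\right)^2\le9K_0^2\varepsilon^2.$$

For $j\in S(\mathsf P)$, Assumption 2 gives $\mathbb E_{x\sim\mathsf P}K(c_j,x)\ge K_0^2/(4M)$. Let $H$ be the number of signs in which $\xi$ and $\xi'$ differ within the blocks $j\in S(\mathsf P)$. Each differing sign contributes $4$ to $\|\xi_j-\xi'_j\|^2$, so
$$H\le\frac{36M^2\varepsilon^2}{K_0^2\beta^2\delta^2}=\frac{18M^2d\,\varepsilon^2}{K_0^2\beta\Delta}\le\frac{Md}8\le\frac{|S(\mathsf P)|\,d}4.$$
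Fix one $\xi$ for which $\mathsf P$ is good. By Hoeffding's inequality, the fraction of patterns $\xi'$ satisfying this bound is at most $e^{-|S(\mathsf P)|d/8}\le e^{-Md/16}$. □
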